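# STATIONARY POINTS OF PRIMAL AND DUAL GAP FUNCTIONS AND LIPSCHITZ SELECTIONS OF NASH EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games with compact convex strategy sets whose cost functions are convex in the whole decision vector, but not necessarily differentiable. Such a game is perturbed by tilting the costs and by shifting the rivals' variables. We prove that the best response residual is bounded by $\kappa$ times the slope of the regularized Nikaido-Isoda gap function, for all perturbations, if and only if for every shift an equilibrium can be selected as a $\kappa$-Lipschitz function of the tilt. In this case all local minimizers of the gap function are equilibria, and the equilibria form a connected set. A second equivalence characterizes the corresponding gradient inequality for the smooth dual gap function of Harms, Hoheisel, and Kanzow, who asked when its stationary points are solutions. No monotonicity is assumed, and equilibria need not be isolated. For generalized Nash equilibrium problems whose convex coupling constraints satisfy Slater conditions, exact penalization turns the first equivalence into a sufficient condition.

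**Key Words:** Generalized Nash equilibrium, Nikaido-Isoda function, dual gap function, stationary point, Lipschitz selection, topological degree.

## 1 Introduction

A gap function turns an equilibrium problem into a global minimization problem. Descent methods only find stationary points, so the value of such a reformulation depends on whether these points are solutions. For generalized Nash equilibrium problems (GNEPs) with data that are convex in all variables, Harms, Hoheisel, and Kanzow [9] write the regularized Nikaido-Isoda gap function $V_\alpha$ as a difference of convex functions and show that its Toland dual $d_\alpha^*$ is smooth and unconstrained. Their first open question is when a stationary point of $d_\alpha^*$ solves the game.

Known results of this type for other merit functions are mostly sufficient conditions. They use positive definite Jacobians [8], $P$-matrices for box constraints [11], a monotonicity-type condition for normalized equilibria [10], a $P_0$-condition for the KKT system of a GNEP [5], or restricted monotonicity and error bounds [12, 20]. An exact answer is known for linear complementarity problems, where row sufficiency characterizes the absence of spurious KKT points for all right-hand sides [4]. The closest nonlinear result that we know is due to Su, Zhang, and Zhao [17]. For a single function with bi-Lipschitz gradient, they construct a merit function whose gradient is comparable to the residual. This hypothesis, like strong regularity [14, 18], forces solutions to be isolated, whereas shared constraints typically produce continua of equilibria.

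We give exact answers for games with compact convex strategy sets and arbitrary finite convex costs. The game is perturbed by a linear tilt $b$ of the costs and a shift $a$ of the rivals' variables. Let $z_\alpha(x)$ be the regularized best response and $\sigma_\alpha(x)$ the rate of steepest feasible descent of $V_\alpha$. Theorem 4.1 states that

$$\|x-z_\alpha(x)\|\le\kappa\,\sigma_\alpha(x) \tag{1}$$

holds at all feasible points of all perturbed games if and only if, for each $a$, the equilibria admit a $\kappa$-Lipschitz selection with respect to $b$. The constant is the same on both sides, and the second condition does not involve $\alpha$. Thus a single Lipschitz branch of equilibria for each shift excludes all spurious local minimizers of a nonsmooth, nonconvex function. Theorem 4.3 is the counterpart for the dual gap function. In the notation of [9], the inequality

$$\|x_\alpha^{f^*}(y)-z_\alpha^{h^*}(y)\|\le\kappa\,\|\nabla d_\alpha^*(y)\| \tag{2}$$

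holds for all $y$ and all perturbations if and only if the zeros of $d_\alpha^*$ admit such selections. Inequality (2) is a quantitative form of the property asked for in [9].

The proofs have two parts. First, Lipschitz selections are transferred from the game to an adjoint inclusion. Here we use the symmetry of derivatives in the Minty parametrization [15] and the combination of degree and area formula known from Ball's work on invertibility [2]. The adjoint solutions may be neither unique nor continuous in the rivals' variables, so this does not control the kinks of $V_\alpha$. The second part handles the kinks by a homological argument.

Section 2 collects the tools. Section 3 introduces the games and their adjoints, Section 4 proves the two characterizations, and Section 5 treats coupling constraints.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb S$ for the unit sphere of $\mathbb R^n$, and $\operatorname{adj}$ for the adjugate matrix. A continuous map is *proper* if preimages of bounded sets are bounded. Homology has coefficients in $\mathbb Z_2$, and a space is *acyclic* if it has the homology of a point. Standard convex calculus [16] is used without comment.

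## 2 Preliminaries

### 2.1 Tools from Degree Theory and Topology

**Lemma 2.1** *Let $F:\mathbb R^m\to\mathbb R^m$ be Lipschitz, proper, and of degree one, and let $Z$ be a null set containing its points of nondifferentiability.*

(a) *For almost every $v$, the set $F^{-1}(v)$ is finite, avoids $Z$, and consists of points with $\det DF\ne0$.*

(b) *Almost every $v$ has exactly one preimage if and only if $\det DF\ge0$ almost everywhere.*

Statement (a) follows from the area formula. For $v$ as in (a), the signs of $\det DF$ over $F^{-1}(v)$ add up to one. This gives (b), since a set of positive measure on which $\det DF<0$ has an image of positive measure. See [7] for background.

**Lemma 2.2** *The following statements hold.*

(a) *Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ have nonempty convex values and a closed graph, and let $T(v)-cv$ be uniformly bounded for some $c>0$. Then $T$ is onto. For each $\delta>0$ there is a continuous map whose graph lies within distance $\delta$ of the graph of $T$.*

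(b) *If $\tau:\mathbb R^n\to\mathbb R^n$ is proper of degree one and $C$ is open, then $\tau:\tau^{-1}(C)\to C$ is onto in homology.*

(c) *Let $n\ge2$, and let $Y\subseteq\mathbb S\times\mathbb R^n$ be open with acyclic fibers $Y_e$, $e\in\mathbb S$. Then any two continuous sections $\mathbb S\to Y$ represent the same class in $H_{n-1}(Y)$.*

**Proof.** Part (a) consists of Kakutani's fixed point theorem and Cellina's approximate selection theorem [1].

For (b), let a homology class of $C$ be Poincaré dual to $\omega\in H_c^*(C)$. Since the degree is one, this class is the image of the Poincaré dual of $\tau^*\omega$.

For (c), Poincaré duality shows that $H_c^j(Y_e)=0$ for $j\ne n$ and that $H_c^n(Y_e)\to H_c^n(\mathbb R^n)$ is an isomorphism. The Leray spectral sequence with compact supports [3] gives $H_c^n(Y)\cong H^0(\mathbb S)=\mathbb Z_2$. Duality on the $(2n-1)$-manifold $Y$ yields $H_{n-1}(Y)\cong\mathbb Z_2$. Every section represents the nonzero class, because it projects to the fundamental class of $\mathbb S$. □

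### 2.2 A Lipschitz Estimate for Inverse Mappings

The next result converts a sign condition into a bound. Note that $DF$ may be singular on open sets.

**Lemma 2.3** *Let $F$ be as in Lemma 2.1, let $\psi:\mathbb R^m\to\mathbb R^n$ be Lipschitz, and let $L\in\mathbb R^{m\times n}$. Suppose that $\det D(F+LE\psi)\ge0$ almost everywhere for each $E\in\mathbb R^{n\times n}$ with $\|E\|<1/\kappa$. Then $\Psi:=\psi\circ F^{-1}$ is defined almost everywhere, and the distribution $(D\Psi)L$ is a bounded function with $\|(D\Psi)L\|\le\kappa$.*

**Proof.** By Lemma 2.1, $F^{-1}$ is single-valued on a set of full measure. By properness, it is continuous and locally bounded there. Take unit vectors $e,e'$ and $E=t\,e(e')^T$. Then

$$\det D(F+LE\psi)=\det DF+t\,j,\qquad j:=(e')^TD\psi\,(\operatorname{adj}DF)Le .$$

Hence $|j|\le\kappa\det DF$ almost everywhere. By Piola's identity, the vector field $(\operatorname{adj}DF)Le$ is weakly divergence free. For $\chi\in C_c^\infty(\mathbb R^m)$, the area formula therefore gives

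$$\int (e')^T\Psi\;D\chi\,Le=\int (e')^T\psi\;D(\chi\circ F)(\operatorname{adj}DF)Le=-\int(\chi\circ F)\,j .$$

The absolute value of the last integral is at most $\kappa\int|\chi\circ F|\det DF=\kappa\int|\chi|$. This proves the claim. □

## 3 Stable Games and Their Adjoints

There are $N\ge2$ players. Player $\nu$ chooses $x^\nu\in K_\nu\subseteq\mathbb R^{n_\nu}$ and minimizes $\theta_\nu(x^\nu,x^{-\nu})$. Put $n:=n_1+\dots+n_N$ and $K:=K_1\times\dots\times K_N$. We fix $\alpha,\kappa>0$ and make the following assumption for the rest of the paper.

**Assumption 3.1** *The sets $K_\nu$ are nonempty, compact, and convex. The functions $\theta_\nu:\mathbb R^n\to\mathbb R$ are convex.*

For $a,b\in\mathbb R^n$, the *game $(a,b)$* has the same strategy sets and the costs

$$\theta_\nu(x^\nu,x^{-\nu}+a^{-\nu})-(b^\nu)^Tx^\nu .$$

All these games are described by one convex function and its subdifferential graph:

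$$\Phi(u,w):=\sum_{\nu=1}^N\theta_\nu(u^\nu,w^{-\nu})+\delta_K(u),\qquad \Gamma:=\{(u,w,p,q)\mid (p,q)\in\partial\Phi(u,w)\}.$$

Here $\delta_K$ is the indicator function of $K$. A point $x$ is an equilibrium of the game $(a,b)$ if and only if $(x,x+a,b,q)\in\Gamma$ for some $q$. We use two elementary facts.

**(F1)** On $\Gamma$ we have $u\in K$, and $q$ is bounded whenever $w$ is bounded.

**(F2)** If two points of $\Gamma$ have the same $w-u$ and the same $cu+p+q$, where $c>0$, then they have the same $u$, $w$, and $p+q$.

The first holds because the costs are finite. For the second, the differences satisfy $0\le\Delta p^T\Delta u+\Delta q^T\Delta w=-c\|\Delta u\|^2$ by monotonicity of $\partial\Phi$.

The gap function of the game $(a,b)$ is $V_\alpha:=\varrho-\varphi_\alpha$, where

$$\varrho(x):=\Phi(x,x+a)-b^Tx,\qquad \varphi_\alpha(x):=\min_z\Big[\Phi(z,x+a)-b^Tz+\frac\alpha2\|x-z\|^2\Big].$$

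We suppress the dependence on $(a,b)$ and denote the minimizer by $z_\alpha(x)$. On $K$, the function $V_\alpha$ is nonnegative and jointly continuous in $(x,a,b)$. Its zeros are the equilibria, and these are the fixed points of $z_\alpha$. With $z=z_\alpha(x)$, we have

$$\begin{aligned}\partial\varrho(x)&=\{p+q-b\mid (p,q)\in\partial\Phi(x,x+a)\},\\ \partial\varphi_\alpha(x)&=\{p+q-b\mid (p,q)\in\partial\Phi(z,x+a),\ p=b+\alpha(x-z)\}.\end{aligned}\tag{3}$$

The *slope* of $V_\alpha$ at $x\in K$ is

$$\sigma_\alpha(x):=\sup_{\|e\|\le1}\big[-V_\alpha'(x;e)\big]=\max_{s\in\partial\varphi_\alpha(x)}\operatorname{dist}\big(s,\partial\varrho(x)\big).$$

A point of slope zero is called *d-stationary*, cf. [13]. Equivalently, $V_\alpha(x')\ge V_\alpha(x)-o(\|x'-x\|)$ for feasible $x'$. Every local minimizer is d-stationary.

The dual gap function is $d_\alpha^*:=h_\alpha^*-f_\alpha^*$, where $f_\alpha:=\varrho+\frac\alpha2\|\cdot\|^2$ and $h_\alpha:=\varphi_\alpha+\frac\alpha2\|\cdot\|^2$. For $y\in\mathbb R^n$, put

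$$x=x_\alpha^{f^*}(y):=\nabla f_\alpha^*(y),\qquad x'=x_\alpha^{h^*}(y):=\nabla h_\alpha^*(y),\qquad z=z_\alpha^{h^*}(y):=z_\alpha(x').$$

By [9, Section 3], $d_\alpha^*$ is nonnegative and continuously differentiable with $\nabla d_\alpha^*(y)=x'-x$, and $d_\alpha^*(y)=0$ if and only if $x=x'=z$. By (3), these three points are characterized by the existence of $(x,x+a,p,q)\in\Gamma$ and $(z,x'+a,p',q')\in\Gamma$ with

$$y+b=p+q+\alpha x=p'+q'+\alpha x',\qquad p'=b+\alpha(x'-z).\tag{4}$$

In particular, the zeros of $d_\alpha^*$ are the vectors $\alpha x+q$ with $(x,x+a,b,q)\in\Gamma$.

**Definition 3.2** *The game is called*

(a) $\kappa$-stable *if for every $a$ there is a $\kappa$-Lipschitz map $R_a:\mathbb R^n\to\mathbb R^n$ such that $R_a(b)$ is an equilibrium of the game $(a,b)$ for all $b$;*

(b) dually $\kappa$-stable *if for every $a$ there is a $\kappa$-Lipschitz map $R_a$ such that $R_a(b)$ is a zero of the dual gap function of the game $(a,b)$ for all $b$.*

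Neither uniqueness nor continuity with respect to $a$ is required. To treat both notions at once, put $r:=\lambda u+\mu q$, where $(\lambda,\mu)=(1,0)$ in the *primal case* and $(\lambda,\mu)=(\alpha,1)$ in the *dual case*. The requirement on $R_a$ is then that all the sets

$$\Gamma_{a,b}:=\{(u,w,p,q)\in\Gamma\mid w-u=a,\ p=b,\ r=R_a(b)\}$$

are nonempty.

We identify $\Gamma$ with $\mathbb R^{2n}$ by Minty's parametrization $(u,w)=P(\xi)$, $(p,q)=\xi-P(\xi)$, where $P$ is the proximal mapping of $\Phi$. The map $P$ is a Lipschitz gradient, so $DP$ is symmetric wherever it exists. For $E\in\mathbb R^{n\times n}$, define Lipschitz maps of $\mathbb R^{2n}$ by

$$G_E:=(p+Er,\ w-u),\qquad H_E:=(p+q+\lambda E^Tu,\ w-\mu E^Tu).$$

The equation $G_0=(b,a)$ describes the equilibria. We call $H_0=(v,w)$ the *adjoint problem*.

**Lemma 3.3** *The maps $G_E$ and $H_E$ are proper and of degree one. At each point $(u,w,p,q)$ where $P$ is differentiable, the following statements hold.*

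(a) $\det DG_E=\det DH_E$.

(b) *If this determinant is nonzero, no other element of $\partial\Phi(u,w)$ has the same sum $p+q$.*

(c) *If it is nonzero and $\mu=0$, no other element of $\partial\Phi(u,w)$ has the same component $p$.*

**Proof.** By (F1), the homotopies

$$(p+tEr,\ w-tu),\qquad (p+tq+t\lambda E^Tu,\ w-t\mu E^Tu),\qquad t\in[0,1],$$

are proper. They join the two maps to $(p,w)$. The homotopy $(p+tu,w+tq)$ joins $(p,w)$ to the identity. It is proper as well, because $q^Tw\ge\Phi(u,w)-\Phi(u,0)\ge-c\|w\|$ for a constant $c$.

(a) Both determinants are polynomials in the symmetric matrix $\Pi=DP$, so we may assume that $\Pi$ is nonsingular. Write

$$\Pi^{-1}-I=\begin{pmatrix}A&B\\B^T&C\end{pmatrix}.$$

Then

$$DG_E\,\Pi^{-1}=\begin{pmatrix}A+\lambda E+\mu EB^T&B+\mu EC\\-I&I\end{pmatrix},\qquad DH_E\,\Pi^{-1}=\begin{pmatrix}A+B^T+\lambda E^T&B+C\\-\mu E^T&I\end{pmatrix}.$$

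The Schur complements of the lower right blocks are $A+B+\lambda E+\mu E(B^T+C)$ and its transpose.

(b), (c) Let $(p+\bar p,q+\bar q)\in\partial\Phi(u,w)$ with $(\bar p,\bar q)\ne0$. Then $P$ is constant on the segment from $\xi$ to $\xi+(\bar p,\bar q)$, so $\Pi(\bar p,\bar q)=0$. By symmetry, $\bar p^TDu+\bar q^TDw=0$. If $\bar p=-\bar q$, the rows of $D(w-u)$ are dependent and $DG_E$ is singular. If $\bar p=0$ and $\mu=0$, the rows of $Dw$ are dependent and $DH_E$ is singular. □

**Proposition 3.4** *In the primal case, respectively the dual case, the following statements are equivalent.*

(a) *The game is $\kappa$-stable, respectively dually $\kappa$-stable.*

(b) *Whenever $\|E\|<1/\kappa$, almost every point has exactly one preimage under $G_E$.*

(c) *Whenever $\|E\|<1/\kappa$, almost every point has exactly one preimage under $H_E$.*

*If they hold, then $U:=u\circ H_0^{-1}$, as a function of $(v,w)$, satisfies*

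$$\|\lambda D_vU-\mu D_wU\|\le\kappa\tag{5}$$

*in the sense of distributions.*

**Proof.** Statements (b) and (c) are equivalent by Lemmas 2.1 and 3.3. Inequality (5) follows from Lemma 2.3 with $F=H_0$, $\psi=u$, and $L=(\lambda I,-\mu I)^T$.

(b) ⇒ (a). Lemma 2.3 shows that $R:=r\circ G_0^{-1}$ satisfies $\|D_bR\|\le\kappa$. For almost every $a$, the function $R(\cdot,a)$ therefore has a $\kappa$-Lipschitz representative $R_a$. Since $G_0$ is proper, the set of triples $(w-u,p,r)$ arising from $\Gamma$ is closed. Hence $R_a(b)$ has the required property for every $b$. By (F1) and the Arzelà-Ascoli theorem, we obtain $R_a$ for the remaining $a$ as a limit.

(a) ⇒ (b). Fix $a$. All points of $\Gamma_{a,b}$ have the same $u$. This is clear in the primal case, and follows from (F2) in the dual case. Hence $\Gamma_{a,b}$ is convex and compact. By (F1) and Lemma 2.2 (a), the mapping

$$b\mapsto\{u+p+q\mid (u,w,p,q)\in\Gamma_{a,b}\}$$

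is onto.

Now let $\gamma\in\Gamma$ be a point with $w-u=a$ at which $P$ is differentiable and $\det DG_E\ne0$. Some point $\tilde\gamma$ of some $\Gamma_{a,b}$ has the same value of $u+p+q$. By (F2) and Lemma 3.3 (b), $\tilde\gamma=\gamma$. Thus $r=R_a(p)$ at $\gamma$.

Consider two preimages of a value of $G_E$ as in Lemma 2.1 (a). They have the same $a$, and both satisfy $r=R_a(p)$. Therefore

$$\|\Delta p\|=\|E\,\Delta r\|\le\kappa\|E\|\,\|\Delta p\|,$$

so $\Delta p=0$. Both points lie in the convex set $\Gamma_{a,p}$, on which $G_E$ is constant. Since the preimage is finite, they coincide. □

**Corollary 3.5** *If the game is $\kappa$-stable, then for every $w$ there is a $\kappa$-Lipschitz map $S_w:\mathbb R^n\to K$ such that each $v$ can be written as $v=p+q$ with $(p,q)\in\partial\Phi(S_w(v),w)$.*

**Proof.** By (5), $\|D_vU\|\le\kappa$. Repeat the proof of (b) ⇒ (a) above with $H_0$ and $U$ in place of $G_0$ and $R$. □

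## 4 Stationary Points of the Gap Functions

### 4.1 The Primal Gap Function

The following theorem is our main result.

**Theorem 4.1** *Let Assumption 3.1 hold. The game is $\kappa$-stable if and only if*

$$\|x-z_\alpha(x)\|\le\kappa\,\sigma_\alpha(x)$$

*holds for all $x\in K$ in every game $(a,b)$.*

**Proof.** *The inequality implies stability.* We verify Proposition 3.4 (c) in the primal case. Let $(x,w,p,q)$ and $(z,w,p',q')$ be preimages of a value of $H_E$ as in Lemma 2.1 (a). Put $a:=w-x$ and $b:=p'-\alpha(x-z)$. In this game, $z=z_\alpha(x)$. By (3) and Lemma 3.3 (c), $\partial\varphi_\alpha(x)=\{p'+q'-b\}$. Consequently,

$$\|x-z\|\le\kappa\,\sigma_\alpha(x)\le\kappa\|p+q-p'-q'\|=\kappa\|E^T(x-z)\|.$$

It follows that $x=z$ and $p+q=p'+q'$. The segment between the two points then lies in a finite preimage, so they coincide.

*Stability implies the inequality.* Fix $(a,b)$ and $x\in K$, and put $w_0:=x+a$, $z:=z_\alpha(x)$. If the inequality fails, there are $\beta\in(0,1/\kappa)$ and $\varepsilon>0$ with

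$$\sigma_\alpha(x)+2\varepsilon<\beta\|x-z\|.\tag{6}$$

We derive a contradiction in three steps.

*Step 1: An open set over the sphere.* For $w,\eta\in\mathbb R^n$, let

$$c(w,\eta):=\min_u\Big[\Phi(u,w)+\frac\alpha2\|w+\eta-u\|^2\Big].$$

This function is finite and convex, and the minimizer $u(w,\eta)$ is continuous. Its subdifferential with respect to $w$ is

$$Q(w,\eta)=\big\{p+q\mid (p,q)\in\partial\Phi(u(w,\eta),w),\ p=\alpha(w+\eta-u(w,\eta))\big\}.$$

Every point of $\Gamma$ occurs here, namely for $\eta=u-w+p/\alpha$. The mapping $Q$ has a closed graph and is monotone in $w$. By (F1), $Q(w,\eta)-\alpha\eta$ is uniformly bounded when $w$ is bounded. For $\eta_0:=b/\alpha-a$, formula (3) gives

$$u(w_0,\eta_0)=z,\qquad Q(w_0,\eta_0)=b+\partial\varphi_\alpha(x).\tag{7}$$

For $e\in\mathbb S$, define

$$g(e,\eta):=\max_{v\in Q(w_0,\eta)}e^Tv+\beta\|u(w_0,\eta)-z\|,\qquad t(e):=g(e,\eta_0)+\varepsilon .$$

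The function $g$ is upper semicontinuous and $t$ is continuous. Hence

$$Y:=\{(e,\eta)\in\mathbb S\times\mathbb R^n\mid g(e,\eta)<t(e)\}$$

is open. It contains the section $e\mapsto(e,\eta_0)$ and, for all large $M$, the section $e\mapsto(e,-Me)$.

*Step 2: The fibers of $Y$ are acyclic.* Fix $e$, and let $C$ be a nonempty open set with compact closure in $Y_e$. Since cycles have compact support, it suffices to show that the inclusion $C\to Y_e$ vanishes in reduced homology.

Put $w_j:=w_0+e/j$, and take $S_j:=S_{w_j}$ from Corollary 3.5. After passing to a subsequence, $S_j$ converges locally uniformly to a $\kappa$-Lipschitz map $S$. Let

$$\ell(v):=e^Tv+\beta\|S(v)-z\|.$$

Along every line in direction $e$, this function increases at a rate of at least $1-\beta\kappa>0$. Thus $\{\ell<t(e)\}$ is homeomorphic to an open half-space and is contractible.

Next, let

$$T_j(v):=\{\eta\mid u(w_j,\eta)=S_j(v),\ v\in Q(w_j,\eta)\}.$$

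This set consists of the points $S_j(v)-w_j+p/\alpha$ with $(p,v-p)\in\partial\Phi(S_j(v),w_j)$. Hence $T_j$ has nonempty convex values and a closed graph, and $T_j(v)-v/\alpha$ is bounded uniformly in $v$ and $j$. In particular, there is $M_1$ such that $\|v\|\le M_1$ whenever $\eta\in C$ and $(v,\eta)$ is within distance one of the graph of some $T_j$.

Choose $t_1$ with $\max_{\overline C}g(e,\cdot)<t_1<t(e)$, and put

$$A:=\{v\mid \|v\|\le M_1,\ \ell(v)\le t_1\}.$$

The compact set $A$ can be contracted to a point inside a compact set $A'\subseteq\{\ell<t(e)\}$.

Let $v\in A'$ and $\eta\in T_j(v)$. Monotonicity of $Q(\cdot,\eta)$ gives $e^Tv_0\le e^Tv$ for all $v_0\in Q(w_0,\eta)$. Therefore

$$g(e,\eta)\le\ell(v)+\beta\|u(w_0,\eta)-u(w_j,\eta)\|+\beta\|S_j(v)-S(v)\|.$$

The last two terms tend to zero uniformly. For large $j$, the compact set $T_j(A')$ is thus contained in $Y_e$. By Lemma 2.2 (a), there are continuous maps $\tau_j$ whose graphs lie within distance $\delta_j\le1/j$ of the graph of $T_j$. We take $\delta_j$ so small that

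$$\tau_j(A')\subseteq Y_e .\tag{8}$$

For large $j$, we also have

$$\tau_j^{-1}(C)\subseteq A.\tag{9}$$

Otherwise there are, along a subsequence, points $v_j\notin A$ with $\tau_j(v_j)\in C$. Then $\|v_j\|\le M_1$, so $\ell(v_j)>t_1$. A cluster point $(v,\eta)$ of $(v_j,\tau_j(v_j))$ satisfies $\eta\in\overline C$, $v\in Q(w_0,\eta)$, and $u(w_0,\eta)=S(v)$. This gives $t_1\le\ell(v)\le g(e,\eta)<t_1$, which is impossible.

By (8) and (9), the composition $\tau_j^{-1}(C)\to C\to Y_e$ is null-homotopic. Since $\tau_j(v)-v/\alpha$ is bounded, $\tau_j$ is proper of degree one. By Lemma 2.2 (b), the first map in the composition is onto in homology. Hence the second vanishes in reduced homology.

*Step 3: A section that misses $Y$.* Let $\bar e\in\mathbb S$. By (3), (7), and the definition of the slope, there is $(p,q)\in\partial\Phi(x,w_0)$ such that

$$e^T(p+q)>g(e,\eta_0)-\sigma_\alpha(x)-\varepsilon\tag{10}$$

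for $e=\bar e$, and hence for all $e$ near $\bar e$. A partition of unity yields a continuous map $e\mapsto(p(e),q(e))\in\partial\Phi(x,w_0)$ that satisfies (10) on all of $\mathbb S$. Put $\eta_1(e):=x-w_0+p(e)/\alpha$. Then $u(w_0,\eta_1(e))=x$ and $p(e)+q(e)\in Q(w_0,\eta_1(e))$. By (6) and (10), $g(e,\eta_1(e))>t(e)$. Consequently,

$$(e,\eta)\mapsto\eta-\eta_1(e)$$

maps $Y$ continuously into $\mathbb R^n\setminus\{0\}$.

All points $\eta_1(e)$ lie in the convex set

$$\{\eta\mid u(w_0,\eta)=x\}=x-w_0+\tfrac1\alpha\,\partial_u\Phi(x,w_0).$$

This set does not contain $\eta_0$, because $z\ne x$. Our map is therefore null-homotopic on the section $(e,\eta_0)$. On the section $(e,-Me)$, it has degree $\pm1$ for large $M$. But the two sections are homologous by Step 2 and Lemma 2.2 (c), a contradiction. □

Theorem 4.1 has global consequences for both gap functions. For connectedness results under invexity assumptions, compare [19].

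**Corollary 4.2** *Let Assumption 3.1 hold, and let the game be $\kappa$-stable. Then almost every game $(a,b)$ has exactly one equilibrium, and every game $(a,b)$ has the following properties.*

(a) *Every d-stationary point of $V_\alpha$, in particular every local minimizer on $K$, is an equilibrium.*

(b) *For each $\varepsilon\ge0$, the sets $\{V_\alpha\le\varepsilon\}$ and $\{d_\alpha^*\le\varepsilon\}$ are nonempty, compact, and connected. In particular, the equilibria form a connected set.*

(c) *If $\nabla d_\alpha^*(y)=0$ and $\varphi_\alpha$ is differentiable at $x=x_\alpha^{f^*}(y)$, then $x$ is an equilibrium and $d_\alpha^*(y)=0$.*

**Proof.** Uniqueness almost everywhere is Proposition 3.4 (b) with $E=0$. Part (a) follows from Theorem 4.1.

(b) Suppose that the equilibrium set splits into two nonempty disjoint compact sets. Choose disjoint compact neighborhoods of them in $K$. The function $V_\alpha$ is positive on their boundaries relative to $K$. By continuity, the gap function of every nearby game has a local minimizer in each neighborhood. By (a), every nearby game then has two equilibria, a contradiction.

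If $\{V_\alpha\le\varepsilon\}$ split into two nonempty disjoint compact sets, each would contain a local minimizer, hence an equilibrium. So this set is connected as well.

Finally, consider

$$\{(x,y)\in K\times\mathbb R^n\mid f_\alpha(x)+h_\alpha^*(y)-x^Ty\le\varepsilon\}.$$

This set is compact, since the conjugate of the finite function $h_\alpha$ grows superlinearly. It projects onto $\{V_\alpha\le\varepsilon\}$ with convex fibers, so it is connected. Its other projection is $\{d_\alpha^*\le\varepsilon\}$.

(c) We have $y-\alpha x\in\partial\varrho(x)\cap\partial\varphi_\alpha(x)$. Since the second set is a singleton, $\sigma_\alpha(x)=0$, and thus $z_\alpha(x)=x$. □

Uniqueness for almost all perturbations does not suffice for (a). For $K=[-1,1]^2$, $\theta_\nu(x)=x_\nu$, and $\alpha>1$, the function $V_\alpha$ is a positive constant near the origin.

### 4.2 The Dual Gap Function

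The differentiability requirement in Corollary 4.2 (c) disappears under dual stability, and this condition is again exact.

**Theorem 4.3** *Let Assumption 3.1 hold. The game is dually $\kappa$-stable if and only if*

$$\|x_\alpha^{f^*}(y)-z_\alpha^{h^*}(y)\|\le\kappa\,\|\nabla d_\alpha^*(y)\|$$

*holds for all $y\in\mathbb R^n$ in every game $(a,b)$. In this case, every stationary point $y$ of $d_\alpha^*$ is a zero of $d_\alpha^*$, and $x_\alpha^{f^*}(y)$ is an equilibrium.*

**Proof.** *The inequality implies dual stability.* Let $\|E\|<1/\kappa$, and let $(x,w,p,q)$ and $(z,w',p',q')$ have the same image under $H_E$ in the dual case. Put

$$a:=w-x,\qquad x':=w'-a,\qquad b:=p'-\alpha(x'-z),\qquad y:=p+q+\alpha x-b.$$

Equality of the images means that $x-x'=E^T(x-z)$ and $p+q-p'-q'=\alpha(x'-x)$. Thus (4) holds, and

$$\|x-z\|\le\kappa\|x'-x\|\le\kappa\|E\|\,\|x-z\|.$$

The two points therefore have the same $u$, $w$, and $p+q$. Hence all preimages under $H_E$ are convex. Almost all of them are finite and nonempty, so Proposition 3.4 (c) holds.

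*Dual stability implies the inequality.* Let $f_{a,0}$ denote $f_\alpha$ for the game $(a,0)$. Then $b\mapsto\nabla f_{a,0}^*(R_a(b)+b)$ selects equilibria, so the game is $(\kappa+1)/\alpha$-stable. Inequality (5), applied in both cases, bounds $D_vU$ and $\alpha D_vU-D_wU$. Hence $U$ has a Lipschitz representative $U:\mathbb R^{2n}\to K$, and

$$\|U(v+\alpha\zeta,w-\zeta)-U(v,w)\|\le\kappa\|\zeta\|\qquad\text{for all }v,w,\zeta.\tag{11}$$

Since $H_0$ is proper, every $(v,w)$ has a preimage under $H_0$ with $u=U(v,w)$.

We claim that $u=U(p+q,w)$ at every point of $\Gamma$. The continuous map

$$(\tilde v,\tilde w)\mapsto\big(\tilde v+U(\tilde v,\tilde w),\ \tilde w-U(\tilde v,\tilde w)\big)$$

is at bounded distance from the identity. It therefore attains the value $(u+p+q,\,w-u)$. At a point where it does, (F2) gives $U(\tilde v,\tilde w)=u$, $\tilde v=p+q$, and $\tilde w=w$. This proves the claim.

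For the two points in (4), we now apply (11) with $(v,w)=(p'+q',x'+a)$ and $\zeta=x'-x$. This gives $\|x-z\|\le\kappa\|x'-x\|$. If $\nabla d_\alpha^*(y)=0$, then $x=x'=z$, which proves the last statement. □

For a dually $\kappa$-stable game, the gradient method $y^{k+1}:=y^k-\alpha\nabla d_\alpha^*(y^k)$ can therefore be started anywhere. Since $\nabla h_\alpha^*$ is $1/\alpha$-Lipschitz and $f_\alpha^*$ is convex, each step lowers $d_\alpha^*$ by at least $\frac\alpha2\|\nabla d_\alpha^*(y^k)\|^2$. The iterates are bounded, all their cluster points are zeros of $d_\alpha^*$, and

$$\min_{0\le j<k}\|x_\alpha^{f^*}(y^j)-z_\alpha^{h^*}(y^j)\|\le\kappa\sqrt{\frac{2\,d_\alpha^*(y^0)}{\alpha k}} .$$

The next example shows that the two stability notions differ, so dualization can create spurious stationary points.

**Example 4.4** Let $K=[-1,1]^2$, $\theta_1(x)=\frac12(x_1-\frac12)^2$, $\theta_2(x)=\frac12x_2^2+|x_1|$, and $\alpha=1$. The equilibrium of the game $(a,b)$ is the projection of $(\frac12,0)+b$ onto $K$, so the game is $1$-stable. For $a=b=0$, we have

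$$z_1(0)=(\tfrac14,0),\qquad \partial\varrho(0)=[-\tfrac32,\tfrac12]\times\{0\},\qquad \partial\varphi_1(0)=[-\tfrac54,\tfrac34]\times\{0\}.$$

Thus $\sigma_1(0)=\frac14$, and (1) holds with equality. Both subdifferentials contain the origin. Hence $y=0$ is a stationary point of $d_1^*$, although $x_1^{f^*}(0)=0$ is not an equilibrium. ◊

## 5 Games with Coupling Constraints

We now give player $\nu$ the additional constraint $g_\nu(x)\le0$, where $g_\nu:\mathbb R^n\to\mathbb R$ is convex. Several constraints can be combined by taking their maximum, and players may share constraints. The feasible set of this GNEP is

$$W:=\{x\in K\mid g_\nu(x)\le0\ \text{for all }\nu\}.$$

Let $\hat V_\alpha$, $\hat\varphi_\alpha$, $\hat f_\alpha$, and $\hat d_\alpha^*$ be the functions of Section 3 for $a=b=0$, with the indicator functions of the constraints $g_\nu(u^\nu,w^{-\nu})\le0$ added to $\Phi$. These are the functions considered in [9].

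Shifts may make the strategy sets empty. We therefore impose stability on the *penalized game* with strategy sets $K_\nu$ and costs $\theta_\nu+\rho\max\{g_\nu,0\}$; see [6] for penalization of GNEPs.

**Assumption 5.1** (a) *For all $x\in K$ and all $\nu$, there is $z^\nu\in K_\nu$ with $g_\nu(z^\nu,x^{-\nu})<0$.*

(b) *There is $x\in K$ with $g_\nu(x)<0$ for all $\nu$.*

**Theorem 5.2** *Let Assumptions 3.1 and 5.1 hold. There is $\rho_0$ such that the following statements hold whenever the penalized game is $\kappa$-stable for some $\kappa$ and some $\rho>\rho_0$.*

(a) *Every d-stationary point of $\hat V_\alpha$ on $W$, in particular every local minimizer, solves the GNEP.*

(b) *If $\nabla\hat d_\alpha^*(y)=0$ and $\hat\varphi_\alpha$ is differentiable at $x=\nabla\hat f_\alpha^*(y)$, then $x$ solves the GNEP.*

(c) *The solution set of the GNEP is nonempty and connected.*

**Proof.** By compactness, there is $\delta>0$ such that the points in Assumption 5.1 can be chosen with constraint values at most $-\delta$. In part (a) of the assumption, this is possible for all $x$ in a neighborhood of $K$. In particular, $\hat\varphi_\alpha$ is finite near $K$.

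A point with constraint violation $s$ becomes feasible when it is moved by the fraction $s/(s+\delta)$ towards such a Slater point. With $c:=\operatorname{diam}K/\delta$, its distance to the respective feasible set is thus at most $cs$. The regularized objectives are uniformly Lipschitz on $K$. Hence there is $\rho_1$ such that, for all $\rho\ge\rho_1$, the function $\varphi_\alpha$ of the penalized game equals $\hat\varphi_\alpha$ on $K$.

It follows that $\sum_\nu\theta_\nu-\hat\varphi_\alpha$ has a Lipschitz constant $L$ on $K$. Let $\pi$ be the projection onto $W$, let $s(x):=\sum_\nu\max\{g_\nu(x),0\}$, and let $V_\alpha^\rho$ be the gap function of the penalized game. For $\rho>\rho_0:=\max\{\rho_1,cL\}$, we obtain

$$V_\alpha^\rho(x)\ge\hat V_\alpha(\pi(x))+(\rho-cL)\,s(x)\qquad\text{for all }x\in K,$$

with equality on $W$. Thus both gap functions have the same zeros. Since $\pi$ is nonexpansive, every d-stationary point of $\hat V_\alpha$ is d-stationary for $V_\alpha^\rho$. Parts (a) and (c) now follow from Corollary 4.2. In (b), the point $x$ is d-stationary by the argument for Corollary 4.2 (c), so (a) applies. □

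We close with a class of stable games that need not be monotone and may have continua of equilibria.

**Example 5.3** Let each player control one variable, and let

$$\theta_\nu(x)=k_\nu(x_\nu)+c_\nu(X),\qquad X:=x_1+\dots+x_N .$$

Here $k_\nu$ is finite and strongly convex with modulus $m$, and $c_\nu$ is any finite convex function. We show that this game is $2\sqrt N/m$-stable.

In the game $(a,b)$, the function $c_\nu$ is replaced by $\tilde c_\nu:=c_\nu(\cdot+\sum_{i\ne\nu}a_i)$. Each $c_\nu$ has at most countably many kinks. For almost every $a$, no two of the functions $\tilde c_\nu$ therefore have a common kink. Fix such an $a$. Equilibria exist by compactness and satisfy

$$b_\nu-s_\nu\in\partial(k_\nu+\delta_{K_\nu})(x_\nu),\qquad s_\nu\in\partial\tilde c_\nu(X).$$

Compare equilibria for two tilts, ordered so that $\Delta X\ge0$.

- If $\Delta X>0$, then $\Delta s_\nu\ge0$, and hence $m\Delta x_\nu\le|\Delta b_\nu|$, for all $\nu$.
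- If $\Delta X=0$, then $\Delta s_\nu=0$, and hence $m|\Delta x_\nu|\le|\Delta b_\nu|$, for all but at most one $\nu$.

In both cases $\sum_\nu|\Delta x_\nu|\le\frac2m\sum_\nu|\Delta b_\nu|$. This gives the selection for almost every $a$, and the Arzelà-Ascoli theorem gives it for all $a$.

Penalizing a shared capacity constraint $X\le\bar X$ preserves this class. Theorem 5.2 thus applies whenever Assumption 5.1 holds. For instance, take $K=[0,1]^2$, $k_\nu(x_\nu)=\frac12(x_\nu-1)^2$, $c_\nu=0$, and $\bar X=\frac32$. The solutions fill the segment from $(\frac12,1)$ to $(1,\frac12)$, so strong regularity fails at each of them. ◊

## 6 Final Remarks

For convex games on compact strategy sets, the stationarity estimates (1) and (2), required for all shifts and tilts, are equivalent to the existence of Lipschitz selections of primal and dual solutions. Three questions remain. For coupling constraints we have proved only a sufficient condition, under Slater assumptions, and a characterization without penalization would be desirable. We also do not know whether compactness can be dropped; it provides the degree information used throughout. Finally, Theorem 4.1 excludes spurious local minimizers but gives no complexity bound for minimizing $V_\alpha$ when the game is stable without being dually stable.
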